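# Frank-Wolfe Algorithms with Random Delays: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the asynchronous block-coordinate Frank-Wolfe algorithm of Wang et al. [1] when delays are drawn independently from a distribution with mean $\kappa$. On a fixed problem, the known guarantees degrade linearly in $\kappa$. We show that the cost depends on the shape of the distribution, and that variable delays can be polynomially cheaper than predictable ones. Constant and Poisson delays slow Frank-Wolfe by a factor $\Theta(\kappa)$ in the worst case. Geometric delays, and a family of heavy-tailed ones, slow the same algorithm by only $O(\kappa^{2/3})$. The bound is affine invariant, holds for every minibatch size, and follows from a Fourier condition on the delay distribution. It is non-asymptotic for quadratics and asymptotic for all twice continuously differentiable convex objectives. A matching lower bound shows that the exponent $2/3$ is exact.

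## 1 Introduction

The Frank-Wolfe (FW) method [2, 3] minimizes a smooth convex function $f$ using only linear minimization over the feasible set. When the problem has the form

$$\min_x f(x)\quad\text{s.t.}\quad x\in\mathcal M=\mathcal M_1\times\dots\times\mathcal M_n, \tag{1}$$

with compact convex factors, the linear subproblem splits into $n$ pieces. Block-coordinate FW [4] solves one random piece per iteration. Its asynchronous parallel version, AP-BCFW [1], lets many workers solve pieces at out-of-date iterates.

Wang et al. model the delays as independent draws from an unknown distribution, and bound their effect by a multiple of the mean $\kappa$. They then test Poisson and Pareto delays of equal mean, which this bound cannot tell apart. This suggests a question. *Can two delay distributions with the same mean give different convergence rates?*

They can, and the more variable distribution can be the better one. The table gives the worst-case error after $K$ iterations on single-block quadratic problems with curvature $C_f$. Corollary 1 states the ranges of $K$.

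| Delay distribution with mean $\kappa$ | Worst-case error |
|---|---|
| Constant, Poisson, or the Pareto law used in [1] | $\Theta(\kappa\,C_f/K)$ |
| Geometric, or a Pareto law shifted to start at zero | $\Theta(\kappa^{2/3}C_f/K)$ |

**Contributions.**

- A convergence theorem for AP-BCFW, in primal error and duality gap, under a Fourier condition on the delay distribution. The algorithm is not told the distribution or its mean.
- A proof that every mixture of geometric distributions with finite mean satisfies the condition. This includes laws with infinite variance.
- A polytope on which the algorithm loses a factor $\Omega(\kappa^{2/3})$, however the linear oracle breaks ties.

**Frank-Wolfe with delays.** Besides their linear bound, Wang et al. prove a square-root bound for bounded delays [1, Theorem 4]. That gain comes from spreading updates over many blocks, and the bound becomes linear in the maximum delay once the delay spans many passes over the data. Harks [5] also treats a bounded delay as an oracle error proportional to the delay. Other work covers feasible minibatch stepsizes [6], asynchronous stochastic FW [7] and deterministic block schedules [8]. We know of no earlier bound for this algorithm that is sublinear in $\kappa$ on a fixed problem.

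**Asynchronous gradient methods.** Attia et al. [9] discard stale gradients and replace the mean delay by $\inf_q(1+\tau_q)/q$, where $\tau_q$ is the $q$-quantile of the delays. For geometric delays this is still of order $\kappa$. Lower bounds for a fixed delay count rounds of fresh information [10, 11], and our Proposition 2 is a routine adaptation of that idea. For geometric delays such counting gives only $\sqrt\kappa$, so the $\kappa^{2/3}$ lower bound needs a different mechanism.

**Momentum and absolute stability.** The closest idea to our upper bound is due to Mitliagkas et al. [12], who observed that geometric staleness turns the *expected* SGD step into a momentum step. Chen and Sun [13] study FW with explicit averaging of past oracle answers. In our setting one past answer is sampled, and the resulting noise determines the exponent. Our Fourier condition is modelled on Popov's stability criterion [14], and comparing an iterate with an earlier one is the device behind Zames–Falb multipliers [15].

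**Notation.** For $S\subseteq[n]$, the vector $x_{[S]}$ agrees with $x$ on the blocks in $S$ and is zero elsewhere. The minibatch size is $\tau$, and $\nu=n/\tau$. The delay $\varkappa$ takes values in $\{0,1,\dots\}$, with

$$p_j=\mathbb P(\varkappa=j),\qquad q_j=\mathbb P(\varkappa>j),\qquad \kappa=\mathbb E\varkappa=\sum_{j\ge0}q_j\in[1,\infty).$$

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants unless stated otherwise.

## 2 Algorithm

Throughout, $f$ is convex and twice continuously differentiable on a neighbourhood of $\mathcal M$. Fix an exact oracle, that is, a measurable selection $s(x)\in\arg\min_{s\in\mathcal M}\langle s,\nabla f(x)\rangle$. A worker computes one block of $s(x)$. We write $s_k=s(x_k)$.

As in [1], an update that reaches iteration $k$ with delay above $k/2$ is dropped. Accepted delays therefore follow $p^{(k)}$, the law of $\varkappa$ given $\varkappa\le k/2$. If that event has probability zero, we take the delay to be zero.

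> **Algorithm 1: AP-BCFW with independent delays**
>
> **Input:** $x_0\in\mathcal M$ and a minibatch size $\tau$. For $k=0,1,\dots$:
>
> 1. Draw a uniform subset $S_k\subseteq[n]$ of size $\tau$ and delays $\varkappa_{k,i}\sim p^{(k)}$, independently of each other and of the past.
> 2. Set $\gamma_k=2n/(\tau k+2n)$.
> 3. Update $x_{k+1}=x_k+\gamma_k\sum_{i\in S_k}(s_{k-\varkappa_{k,i}}-x_k)_{[i]}$.

For $\tau=1$ this is the stepsize of [1]. For $\tau>1$ it is the same sequence with the index shift of [6], which keeps the iterates feasible.

We address three questions:

- What property of the delays allows a sublinear cost?
- Which distributions have it?
- Is the resulting exponent sharp?

Sections 2.1–2.3 answer them in turn. Proofs are in the appendices.

### 2.1 Main convergence results

We use the **set curvature** of [1],

$$C_f^{(S)}=\sup_{\substack{x,s\in\mathcal M,\ \gamma\in(0,1]\\ y=x+\gamma(s-x)_{[S]}}}\frac{2}{\gamma^2}\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).$$

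Let $C_f=C_f^{([n])}$, which we assume is positive. Let $C_f^\tau$ be the average of $C_f^{(S)}$ over sets of size $\tau$, and put

$$V=\nu^2C_f^\tau .$$

Without delays, the leading term of the convergence bound is of order $V/K$.

The primal error is $h(x)=f(x)-\min_{\mathcal M}f$, and the **duality gap** is $g(x)=\langle\nabla f(x),x-s(x)\rangle\ge h(x)$. Write $h_k=\mathbb E\,h(x_k)$ and $g_k=\mathbb E\,g(x_k)$.

Two features of the delay distribution enter the rate. It satisfies the **Popov condition** with constant $\rho$ if

$$\sum_{j\ge0}q_j\cos(j\omega)\le\rho\sum_{j\ge0}p_j\cos(j\omega)\qquad\text{for all }\omega\in\mathbb R. \tag{2}$$

Its **variation** is $\sigma=p_0+\sum_{j\ge1}|p_j-p_{j-1}|$. The lower-order terms also involve $M_k=\mathbb E[\varkappa\min(\varkappa,k)]$.

**Theorem 1 (Primal and primal-dual convergence).** *Suppose (2) holds. If $f$ is quadratic, then for every $K\ge1$,*

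$$\max\Big\{h_K,\ \frac1K\sum_{k=K}^{2K-1}g_k\Big\}\lesssim\frac{V+\rho\,(\sigma VC_f^2)^{1/3}}{K}+\frac{R_K}{K^2}, \tag{3}$$

*where*

$$R_K=\nu(\nu+\rho)(h_0+C_f)+V\sum_{k=1}^K\frac{\rho^2+M_k}{k}.$$

*For general $f$, (3) holds with some problem-dependent $R_K=o(K)$.*

The explicit remainder is $O(\log K)$ in $K$ when the delay has finite variance. It is always $o(K)$, because $M_k/k\to0$.

### 2.2 Effect of the delay distribution

**Proposition 1.** *Every mixture of geometric distributions on $\{0,1,\dots\}$ satisfies (2) with $\rho=\kappa$, and has $\sigma=2p_0$.*

For such a mixture with $p_0\lesssim1/\kappa$, the leading term of (3) is at most a constant times

$$\frac VK\Big(1+\Big(\frac{\kappa\,C_f}{V}\Big)^{2/3}\Big). \tag{4}$$

Thus delays up to $V/C_f$ cost a constant factor, and beyond that point the cost grows with exponent $2/3$.

**Example 1 (Geometric and heavy-tailed delays).** The geometric law has $p_0=1/(1+\kappa)$. For fixed $\alpha>1$, the *shifted Pareto* law is given by $\mathbb P(\varkappa\ge j)=(1+j/\theta)^{-\alpha}$. This equals $\mathbb E\,e^{-j\Gamma/\theta}$ for $\Gamma\sim\mathrm{Gamma}(\alpha)$, so the law is a geometric mixture. It has $\kappa\asymp\theta$ and $p_0\le\alpha/\theta$. Both laws obey (4), with constants depending on $\alpha$ in the second case.

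**Example 2 (Structural SVM and Group Fused Lasso).** Both applications in [1] have quadratic duals. For the structural SVM with feature radius $R$ and regularization $\lambda$, we have $C_f,V\le4R^2/\lambda$ [1, Example 3]. Then (4) is $O(\kappa^{2/3}R^2/(\lambda K))$ on arbitrary data.

For the Group Fused Lasso with Euclidean groups, the blocks are balls of radius $\lambda$ and the Hessian has norm at most $4$. Hence $C_f^\tau\le16\tau\lambda^2$, and (4) is $O\big(\frac{n^2\lambda^2}{\tau K}(1+(\kappa\tau/n)^{2/3})\big)$.

### 2.3 Lower bounds with delayed updates

In this section $n=\tau=1$, so $V=C_f$ and $\gamma_k=2/(k+2)$.

**Theorem 2 (The exponent $2/3$ is attained).** *For every $A\ge1$ there are $c,\kappa_0>0$ with the following property. Suppose $\kappa\ge\kappa_0$ and*

$$p_j\le\frac A\kappa\ \text{ for all }j,\qquad p_j\ge\frac1{A\kappa}\ \text{ for }0\le j\le\kappa. \tag{5}$$

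*Then there are a polytope, a convex quadratic $f$, and a starting point with $h_0\le C_f$, such that for every exact oracle*

$$h_k\ge c\,\frac{\kappa^{2/3}C_f}{k}\qquad\text{for all }40\kappa\le k\le\exp(\kappa^{1/7}).$$

Both laws in Example 1 satisfy (5).

In the construction, an update pushes a fresh coordinate away from its optimal value, and the oracle answers with corrections of relative size $\kappa^{-1/3}$. Only about $B^2/\kappa$ corrections arrive during the next $B$ iterations. The oracle therefore keeps issuing them for $B\approx\kappa^{2/3}$ iterations. When all have arrived, the coordinate has overshot by a factor $\kappa^{1/3}$, and the objective squares this factor.

Distributions with little mass near zero are more expensive.

**Proposition 2 (Concentrated delays).** *Suppose $\mathbb P(\varkappa<\kappa/3)\le1/\kappa$. For every $K$ there is a convex quadratic problem on a simplex, with $h_0\le C_f$, such that $h_k\gtrsim\kappa C_f/k$ for all $\kappa^2\le k\le K$.*

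**Corollary 1 (Worst-case rates).** *Let $\mathcal E_K$ be the supremum of $h_K/C_f$ over single-block convex quadratic problems with $h_0\le C_f$. For large $\kappa$:*

1. *Geometric delays give $\mathcal E_K\asymp\kappa^{2/3}/K$ for $\kappa^{4/3}\log\kappa\le K\le\exp(\kappa^{1/7})$.*
2. *Shifted Pareto delays give the same rate for $\kappa^{c_\alpha}\le K\le\exp(\kappa^{1/7})$, where $c_\alpha$ and the implied constants depend on $\alpha$.*
3. *Delays as in Proposition 2 give $\mathcal E_K\asymp\kappa/K$ for $K\ge\kappa^2$.*

The last case includes constant delays, Poisson delays, and the rounded Pareto law of [1], which has shape $2$ and minimum about $\kappa/2$. Two laws with the same mean and the same tail index can therefore have different exponents.

**Remark.** Theorem 2 is specific to Algorithm 1. A server could instead freeze its iterate until a fresh answer arrives, as in [9]. If geometric delays are counted in arrivals, the wait exceeds $j$ with probability $(\kappa/(1+\kappa))^{j(j+1)/2}$, so its mean is $O(\sqrt\kappa)$. The cost of accepting stale answers thus lies strictly between this square-root cost and the linear bound.

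## 3 Conclusion

The mean delay does not determine the speed of asynchronous Frank-Wolfe. With no change to the algorithm, the worst-case slowdown is $\kappa$ for concentrated delays and $\kappa^{2/3}$ for geometric and shifted Pareto delays.

Our lower bound covers one block and horizons up to $\exp(\kappa^{1/7})$. It does not show that the factor $V^{1/3}$ in (3) is sharp for many blocks. We also leave open whether a condition like (2) is necessary, and whether the results extend to dependent delays or to objectives with discontinuous Hessians.

## Appendix A. Convergence analysis

Following [1], we treat a stale answer as an approximate linear minimizer. We then bound the *sum* of the errors, which allows cancellation across iterations.

### A.1 Descent and the oracle error

Put

$$t_k=\frac k2+\nu,\qquad G_k=\nabla f(x_k),\qquad v_k=s_k-x_k,\qquad W=\sqrt{C_fV},$$

with $v_k=0$ for $k<0$. Let $r=g-h\ge0$ and $r_k=r(x_k)$.

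Write the update as $x_{k+1}=x_k+d_k/t_k$. Let $\mathcal F_k$ be generated by the draws before iteration $k$. Then

$$\bar d_k:=\mathbb E[d_k\mid\mathcal F_k]=\sum_jp^{(k)}_j(s_{k-j}-x_k).$$

The oracle error is $\varepsilon_k=\sum_jp_j^{(k)}\,\mathbb E\langle G_k,s_{k-j}-s_k\rangle\ge0$. The definition of set curvature gives the usual descent inequality

$$h_{k+1}\le h_k-\frac{g_k-\varepsilon_k}{t_k}+\frac{V}{2t_k^2}. \tag{6}$$

Let $\mathcal D=\mathcal M-\mathcal M$ and $\|a\|_y^2=a^\top\nabla^2f(y)a$ for $y\in\mathcal M$. For $i,l\ge0$ define

$$\Delta_i=t_i\,\mathbb E(r_{i+1}-r_i),\qquad \psi(i,l)=t_i\,\mathbb E\langle G_{i+1}-G_i,v_l\rangle+\Delta_i .$$

**Lemma 1.**

*(i) We have $\|a\|_y^2\le4C_f$ for $a\in\mathcal D$, and $\mathbb E\sup_y\|d_k\|_y^2\le4V$. Also $C_f\le4V$, so $C_f\lesssim W\lesssim V$.*

*(ii) For all $x,y\in\mathcal M$,*

$$0\le\langle\nabla f(y),s(x)-s(y)\rangle\le\langle\nabla f(y)-\nabla f(x),s(x)-x\rangle+r(y)-r(x). \tag{7}$$

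*(iii) We have $|\Delta_i|\le4W$, $|\psi(i,l)|\le8W$ and $r_0\le4C_f$.*

*Proof.* (i) Letting $\gamma\to0$ in the definition of $C_f^{(S)}$ gives $\|(s-y)_{[S]}\|_y^2\le C_f^{(S)}$. By the triangle inequality, $\|a_{[S]}\|_y^2\le4C_f^{(S)}$ for $a\in\mathcal D$. Since $\mathcal M$ is a product, $d_k=\nu a_{[S_k]}$ for some $a\in\mathcal D$. This proves the first two claims. For fixed $a\in\mathcal D$ we have $a=\nu\,\mathbb E_S\,a_{[S]}$, so $\|a\|_y^2\le4V$ by Jensen's inequality. Taylor's theorem then gives $C_f\le4V$.

(ii) The first inequality is the optimality of $s(y)$. The middle expression equals

$$\langle\nabla f(y)-\nabla f(x),s(x)-x\rangle-g(x)+g(y)+\langle\nabla f(y),x-y\rangle,$$

and the last term is at most $h(x)-h(y)$ by convexity.

(iii) Put $|G|=\sup_{a\in\mathcal D}\langle G,a\rangle$. Applying (7) in both orders gives $|r(x)-r(y)|\le|\nabla f(x)-\nabla f(y)|$. Integrating the Hessian along a segment and using (i) gives

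$$|\nabla f(x)-\nabla f(y)|\le4C_f,\qquad t_i\,\mathbb E|G_{i+1}-G_i|\le4W .$$

The claims follow, since $r$ vanishes at a minimizer. ∎

Taking $x=x_{k-j}$ and $y=x_k$ in (7) and telescoping yields

$$t_k\varepsilon_k\le\sum_{j\le k/2}p_j^{(k)}\sum_{i=k-j}^{k-1}\frac{t_k}{t_i}\,\psi(i,k-j). \tag{8}$$

For $k/2\le i<k$ we have

$$0\le\frac{t_k}{t_i}-1\le\frac{2(k-i)}k\le1. \tag{9}$$

The mean of $p^{(k)}$ is at most $\kappa$. So every delay distribution satisfies the linear bound

$$t_k\varepsilon_k\le16\kappa W. \tag{10}$$

### A.2 Summing the errors

In this subsection $f$ is quadratic with Hessian $H$, and $\langle a,b\rangle_H=a^\top Hb$. Define

$$u_k=\sum_{j\ge0}p_jv_{k-j},\qquad z_k=\sum_{j\ge0}q_jv_{k-j},\qquad Z_K=\sum_{k=1}^K\frac{\rho^2+M_k}{k}.$$

Setting $\omega=0$ in (2) gives $\rho\ge\kappa$. Integrating (2) over a period gives $1-p_0\le\rho p_0$. Hence $p_0>0$ and

$$1/\rho\le2p_0\le\sigma\le2 .$$

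Since $M_k/k$ is nonincreasing, $M_K\le Z_K$ and $Z_{2K}\le2Z_K$.

Let $\bar q_k=\mathbb P(\varkappa>k/2)\le2\kappa/(k+1)$. Then $p_j=(1-\bar q_k)p_j^{(k)}$ for $j\le k/2$, and $\sum_j|p_j^{(k)}-p_j|=2\bar q_k$. From the identity

$$\bar d_k-u_k=\sum_j(p_j^{(k)}-p_j)v_{k-j}+\sum_jp_j^{(k)}(x_{k-j}-x_k)$$

and Lemma 1(i), we obtain

$$\sqrt{C_f}\;\mathbb E\|\bar d_k-u_k\|_H\lesssim\frac{\kappa W}{k+1}. \tag{11}$$

The next lemma expresses the total error as a quadratic form in the directions $v_k$.

**Lemma 2.**

$$\sum_{k<K}t_k\varepsilon_k\le\sum_{i<K}\mathbb E\langle u_i,z_i\rangle_H+\kappa\sum_{i<K}\Delta_i+O(WZ_K).$$

*Proof.* We have $\varepsilon_0=0$. For $k\ge1$, replacing $p_j^{(k)}$ by $p_j$ in (8) costs at most $16\kappa W\bar q_k\lesssim W\kappa^2/k$. By (9), then replacing $t_k/t_i$ by $1$ costs $O(WM_k/k)$. With $l=k-j$, this gives

$$\sum_{k<K}t_k\varepsilon_k\le\sum_{j\ge0}p_j\sum_{j\le l<K-j}\ \sum_{i=l}^{l+j-1}\psi(i,l)+O(WZ_K).$$

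Extend the sum to all $0\le l<K$, keeping only indices $i<K$. For each $j$ this adds at most $2j$ values of $l$, each with at most $\min(j,K)$ terms. The cost is $O(WM_K)$. The extended sum equals

$$\sum_{0\le l\le i<K}q_{i-l}\,\psi(i,l)=\sum_{i<K}\Big(\mathbb E\langle d_i,z_i\rangle_H+\Delta_i\sum_{j\le i}q_j\Big),$$

because $t_i(G_{i+1}-G_i)=Hd_i$.

We have $\sum_{i<K}(\kappa-\sum_{j\le i}q_j)=\sum_{i<K}\mathbb E(\varkappa-i-1)_+\le M_K$. So replacing $\sum_{j\le i}q_j$ by $\kappa$ costs $O(WM_K)$.

Finally, $z_i$ is $\mathcal F_i$-measurable and $\|z_i\|_H\le2\kappa\sqrt{C_f}$. We may therefore replace $d_i$ by $\bar d_i$ at no cost, and then by $u_i$ at cost $O(W\kappa^2/(i+1))$, using (11). ∎

The Popov condition compares this quadratic form with a simpler one.

**Lemma 3.** *For every sequence $(v_k)_{k\ge0}$ and every $H\succeq0$,*

$$\sum_{k<K}\langle u_k,z_k\rangle_H\le\rho\sum_{k<K}\langle v_k,u_k\rangle_H .$$

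*Proof.* Since $q_0=1-p_0$ and $q_j-q_{j-1}=-p_j$, we have $u_k=v_k-(z_k-z_{k-1})$, with $z_{-1}=0$. Also

$$\sum_{k<K}\langle z_k-z_{k-1},z_k\rangle_H\ge\tfrac12\|z_{K-1}\|_H^2\ge0 .$$

Thus $\sum_{k<K}\langle u_k,z_k\rangle_H\le\sum_{k<K}\langle v_k,z_k\rangle_H$. By Parseval's identity and (2),

$$\sum_{k<K}\langle v_k,\rho u_k-z_k\rangle_H=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\sum_{j\ge0}(\rho p_j-q_j)\cos j\omega\Big)\Big\|\sum_{k<K}e^{\mathrm ik\omega}H^{1/2}v_k\Big\|^2d\omega\ge0.\qquad∎$$

The key step uses (7) with the old and new iterates exchanged.

**Lemma 4.** *For every integer $B\ge1$,*

$$\sum_{k<K}\mathbb E\langle v_k,u_k\rangle_H\le-\sum_{i<K}\Delta_i+O\Big(K\Big(B\sigma C_f+\frac W{\sqrt B}\Big)+W(B+\kappa)\log(K+1)\Big).$$

*Proof.* Let $k\ge2B$. Taking $x=x_k$ and $y=x_{k-B}$ in (7) gives $\sum_{i=k-B}^{k-1}\psi(i,k)/t_i\le0$. Multiply by $t_k/B$ and use (9) and Lemma 1(iii):

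$$\frac1B\sum_{i=k-B}^{k-1}\big(\mathbb E\langle d_i,v_k\rangle_H+\Delta_i\big)\le O(WB/k).$$

We compare the average of the $d_i$ with $u_k$ by writing

$$d_i-u_k=(d_i-\bar d_i)+(\bar d_i-u_i)+(u_i-u_k).$$

The first terms are martingale differences, so their average has expected $H$-norm at most $2\sqrt{V/B}$. The second terms are bounded by (11). For the third, $\|u_{j+1}-u_j\|_H\le2\sigma\sqrt{C_f}$ for every $j$, so $\|u_i-u_k\|_H\le2B\sigma\sqrt{C_f}$.

The vector $v_k$ depends on all these terms, but $\|v_k\|_H\le2\sqrt{C_f}$ on every sample path. Cauchy–Schwarz therefore gives

$$\mathbb E\langle v_k,u_k\rangle_H\le-\frac1B\sum_{i=k-B}^{k-1}\Delta_i+O\Big(B\sigma C_f+\frac W{\sqrt B}+\frac{W(B+\kappa)}k\Big).$$

Sum over $2B\le k<K$. Each $-\Delta_i$ with $i<K$ receives a weight in $[0,1]$, and all but at most $3B$ of the weights equal $1$. The exceptions, together with the terms $k<2B$, cost $O(WB)$. ∎

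### A.3 Proof of Theorem 1

*Quadratic objectives.* Let $\Lambda=\rho(\sigma VC_f^2)^{1/3}$ and choose

$$B=\big\lceil(W/(\sigma C_f))^{2/3}\big\rceil .$$

The quantity being rounded is $\gtrsim1$, so $\rho(B\sigma C_f+W/\sqrt B)\lesssim\Lambda$. Since $\sigma\ge1/\rho$, we also have $WB\lesssim V^{5/6}C_f^{1/6}\rho^{2/3}\lesssim V\rho$. Lemmas 2–4 give

$$\sum_{k<K}t_k\varepsilon_k\le-(\rho-\kappa)\sum_{i<K}\Delta_i+O(K\Lambda+VZ_K). \tag{12}$$

The first term vanishes when $\rho=\kappa$. In general, summation by parts and $0\le r\le g$ give

$$-\sum_{i<K}\Delta_i\le\nu r_0+\tfrac12\sum_{k<K}g_k .$$

Multiply (6) by $t_k$, sum, and use (10):

$$\sum_{k<K}g_k\le\nu h_0+\tfrac12\sum_{k<K}h_k+O(\kappa V\log(K+1)).$$

As $h_k\le g_k$, the middle term can be absorbed on the left. Hence the first term of (12) is at most $O(\rho\nu(h_0+C_f)+VZ_K)$, and

$$U_K:=\nu^2h_0+\sum_{k<K}\Big(t_k\varepsilon_k+\frac V2\Big)\lesssim K(V+\Lambda)+R_K .$$

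Now multiply (6) by $t_k^2$. Using $g_k\ge h_k$ and $t_k^2-t_k\le t_{k-1}^2$, and telescoping, we get

$$t_{K-1}^2h_K\le U_K. \tag{13}$$

Since $t_{K-1}\ge K/2$, this is the primal bound. Summing the same multiple of (6) over $K\le k<2K$, and using $t_k^2-t_{k-1}^2\le t_k$ and (13), gives

$$\sum_{k=K}^{2K-1}t_kg_k\le t_K^2h_K+\sum_{k=K+1}^{2K-1}t_kh_k+U_{2K}\lesssim U_{2K}.$$

The bound on the gap follows because $R_{2K}\le2R_K$.

*General objectives.* Section A.1 did not assume that $f$ is quadratic. Let $H_k=\nabla^2f(x_k)$. Both $\nabla^2f$ and its square root are uniformly continuous on $\mathcal M$, and $\|x_{k+1}-x_k\|\le\gamma_k\operatorname{diam}\mathcal M$. So for each fixed $j$, uniformly over sample paths,

$$t_k(G_{k+1}-G_k)=H_kd_k+o(1),\qquad H_{k-j}=H_k+o(1),\qquad H_{k-j}^{1/2}=H_k^{1/2}+o(1).$$

By Lemma 1(i), the norm estimates of Section A.2 hold uniformly over all Hessians. Each lemma now changes by an additive $o(K)$.

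- Lemma 2 holds with $H_i$ in its $i$-th term.
- In Lemma 4, $B$ is fixed. Use the matrix $H_{k-B}$, which is $\mathcal F_{k-B}$-measurable, so the martingale differences remain orthogonal. Then replace it by $H_k$.
- Apply Lemma 3 to the sequence $H_k^{1/2}v_k$ with the Euclidean inner product. Since $p$ and $q$ are summable, its two convolutions are $H_k^{1/2}u_k+o(1)$ and $H_k^{1/2}z_k+o(1)$.

Thus (12) holds with an extra $o(K)$, and the rest of the proof is unchanged. ∎

## Appendix B. Proof of Theorem 2

We first describe a model run, then analyze it, and finally build a polytope on which the algorithm must follow it. Notation is local to this appendix. Constants may depend on $A$, and $o(\cdot)$ refers to $\kappa\to\infty$.

### B.1 The model run

Set

$$b=\kappa^{1/3},\quad \xi=4\kappa^{1/7},\quad K=\lfloor e^{\kappa^{1/7}}\rfloor,\quad D=\big\lfloor\sqrt{\kappa/(16A)}\big\rfloor,\quad k_1=\lceil4\kappa\rceil .$$

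We will use

$$\xi^2=o(b),\qquad \xi b=o(D). \tag{14}$$

Let $\pi(j)\in[j/2,j]$ be the index of the iterate read by update $j$. These variables are independent. With $T_t=t(t+1)/2$, Algorithm 1 satisfies

$$T_tx_t=\sum_{j<t}(j+1)s_{\pi(j)} .$$

We call $j+1$ the *weight* of update $j$.

Partition time into *windows*: the singletons $\{0\},\dots,\{k_1-1\}$, followed by consecutive intervals of length $2D$. Let $J(t)$ be the window containing $t$. A time $i\le K$ in the second half of a long window is a *probe*.

Take a Euclidean space $E$ with an orthonormal basis consisting of a vector $c_J$ for each window meeting $[0,K]$ and a vector $e_i$ for each probe. Put

$$a_t=\begin{cases}c_{J(t)}-e_t&\text{if $t$ is a probe},\\ c_{J(t)}&\text{otherwise},\end{cases}\qquad e_Q=\sum_{i\in Q}e_i .$$

For $t\le K$, define recursively

$$X_t=\sum_{j<t}(j+1)\hat s_{\pi(j)},\qquad \hat s_t=\chi_ta_t+b^{-1}e_{Q_t},$$

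where

$$Y_t(i)=\langle X_t,e_i\rangle,\qquad Q_t=\{i:Y_t(i)<0\},\qquad \chi_t=\mathbf 1\{\langle X_t,c_{J(t)}\rangle=0\}.$$

Each coordinate $\langle X_t,c_J\rangle$ is nonnegative and nondecreasing in $t$. A probe coordinate $Y(i)$ changes in two ways.

- Update $j$ *hits* $i$ if $\pi(j)=i$ and $\chi_i=1$. This lowers $Y(i)$ by $j+1\in[i,3i]$.
- Update $j$ *corrects* $i$ if $i\in Q_{\pi(j)}$. This raises $Y(i)$ by $(j+1)/b\ge i/b$.

Before its first hit, $Y(i)$ is zero.

### B.2 Counting arrivals

For an integer interval $I\subseteq[k_1,K]$ and $t\le K$, define

$$N(I,t)=\#\{j<t:\pi(j)\in I\},\qquad \Phi(I,t)=\sum_{l\in I}\phi(t-l),\qquad \phi(\theta)=\min(\theta_+/\kappa,1).$$

For $j\ge k_1$, Markov's inequality gives $p^{(j)}_m\le2p_m$ for all $m$. Also $p_m^{(j)}\ge p_m$ for $m\le\kappa$. Hence (5) implies $\Phi/A\le\mathbb EN\le2A\Phi$.

The count $N$ is a sum of independent Bernoulli variables, so $\mathbb Ee^{N}\le e^{2\mathbb EN}$ and $\mathbb Ee^{-N}\le e^{-\mathbb EN/2}$. By Markov's inequality and a union bound, the event $\mathcal G$ that

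$$\frac{\Phi(I,t)}{2A}-\xi\le N(I,t)\le4A\,\Phi(I,t)+\xi\qquad\text{for all }I,t \tag{15}$$

has probability at least $1-2K^3e^{-\xi}\ge1-2/K$. On $\mathcal G$, each probe is hit at most $4A+\xi\le2\xi$ times.

A *spell* of $i$ is a maximal interval of times $t\le K$ with $Y_t(i)<0$.

**Lemma 5 (Few coordinates are negative).** *On $\mathcal G$, we have $|Q_t|\le25\sqrt A\,b^2$ for all $t\le K$. Each probe $i$ has at most $2\xi$ spells. They lie in $(i,3i]$ and have total length at most $10\sqrt A\,\xi b^2$.*

*Proof.* Let $t$ lie in a spell of $i$ that starts at $w$. Let $m\ge1$ be the number of hits on $i$ among updates $w-1,\dots,t-1$. Since $Y_{w-1}(i)\ge0$,

$$0>Y_t(i)\ge-3im+\frac ib\,N([w,t],t).$$

Thus $N([w,t],t)<3mb$. Also $\Phi([w,t],t)\ge\min(t-w,\kappa)^2/(2\kappa)$, so (15) gives

$$\min(t-w,\kappa)^2\le4A\kappa(3mb+\xi)\le16Amb^4 .$$

The right side is below $\kappa^2$ because $m\le2\xi$. Therefore

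$$t-w+1\le5\sqrt{Am}\,b^2. \tag{16}$$

Distinct spells use distinct hits, and every spell starts in $(i,2i+1]$. Together with (16) and $i\ge4\kappa$, this proves the claims about spells.

Now fix $t$ and consider the probes in $Q_t$ with $2^r\le m<2^{r+1}$. By (16), each received at least $2^r$ hits among the last $5\sqrt{A2^{r+1}}\,b^2$ updates. An update hits at most one probe. Hence

$$|Q_t|\le\sum_{r\ge0}5\sqrt{2A}\;2^{-r/2}b^2\le25\sqrt A\,b^2.\qquad∎$$

Once $Y(i)$ has overshot zero, the direction $-e_i$ becomes attractive to the oracle. The window coordinate offsets this.

**Lemma 6 (Old probes are not attractive).** *On $\mathcal G$, we have $\langle a_i,X_t\rangle\ge0$ for all $i,t\le K$.*

*Proof.* The claim is immediate unless $i$ is a probe that was hit before time $t$. In that case put $\theta=t-i$ and $C=\langle X_t,c_{J(i)}\rangle$. We must show $Y_t(i)\le C$.

The hit itself gives $C\ge i$. Since $\chi_i=1$, monotonicity gives $\chi_l=1$ for all $l\in[i-D,i-1]$, an interval contained in $J(i)$. Updates that read these times have weight at least $i/2$. By (15),

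$$C\ge\max\Big\{i,\ \frac i2\Big(\frac{D\phi(\theta)}{2A}-\xi\Big)\Big\}.$$

By Lemma 5, every correction of $i$ reads a time at most $3i$, so its weight is at most $7i$. Applying (15) to each spell gives

$$Y_t(i)\le\frac{28A\,i}{b}\min\big(\theta,\,10\sqrt A\,\xi b^2\big)\,\phi(\theta)+\frac{14\,i\,\xi^2}{b}.$$

If $\theta\le b^2/(8\sqrt A)$, the right side is at most $(28/64+o(1))\,i\le C$.

Otherwise $\phi(\theta)\ge1/(8\sqrt A\,b)$, so $\xi=o(D\phi(\theta))$ by (14). Then $C\ge iD\phi(\theta)/(8A)$, while

$$Y_t(i)\le i\big(O(\xi b)\,\phi(\theta)+o(1)\big)=o\big(iD\phi(\theta)\big).\qquad∎$$

**Lemma 7 (Overshoot).** *For $40\kappa\le k\le K$, we have $\mathbb E\big[\mathbf 1_{\mathcal G}\sum_iY_k(i)^2\big]\gtrsim b^2k^3$.*

*Proof.* There are at least $k/20$ probes in $[k/8,k/4]$. Fix one, $i$.

The event $\chi_i=0$ requires some update $j<i$ in $J(i)$ to read a time in $J(i)$. Its probability is at most $(2D)^2\cdot2A/\kappa\le1/2$. Independently, some update $j\in[i,i+\kappa]$ reads $i$ with probability at least $1-e^{-1/A}$. So with probability at least $(1-e^{-1/A})/2-2/K\gtrsim1$, the event $\mathcal G$ holds and $i$ is hit by an update $j\le i+\kappa$.

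On this event let update $w-1$ be the first hit, so $Y_w(i)=-w$. Put $\ell=\lfloor b^2/(4\sqrt A)\rfloor$. For $w\le t\le w+\ell$, the number of corrections of $i$ before time $t$ is at most

$$N([w,t],t)\le4A\ell^2/\kappa+\xi<b/2 .$$

Each adds at most $2w/b$, so $Y_t(i)<0$ throughout $[w,w+\ell]$. Every update that reads this interval therefore corrects $i$.

Since $k\ge w+\ell+\kappa$, we have $\Phi([w,w+\ell],k)=\ell+1$. By (15) and (14),

$$Y_k(i)\ge\frac ib\Big(\frac{\ell+1}{2A}-\xi\Big)-6i\xi\gtrsim bk .$$

Square and sum over the probes. ∎

### B.3 The polytope

On $E\times\mathbb R$ let $f(y,\zeta)=\frac12\|y\|^2+\zeta$, and write $c_0=c_{\{0\}}$. A *label* is a triple $(l,\chi,Q)$, where $1\le l\le K$, $\chi\in\{0,1\}$, and $Q$ is a set of at most $25\sqrt A\,b^2$ probes.

For small $\eta,\epsilon>0$, let $\mathcal M$ be the convex hull of $x_0=(-c_0,3)$, the point $(c_0,0)$, and the labelled points

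$$\Big(\chi a_l+b^{-1}e_Q-\frac{\epsilon}{T_l}\,c_0,\ \ \frac{\epsilon}{2T_l^2}+\epsilon\eta\,(1-\chi+|Q|)\Big).$$

The terms in $\epsilon$ serve only to break ties. The curvature is the squared diameter of the projection of $\mathcal M$ onto $E$, so $4\le C_f\lesssim1$. Also $0\le\min_{\mathcal M}f\le O(\epsilon)$ and $h_0\le7/2\le C_f$.

At $x_0$ the unique linear minimizer is $(c_0,0)$, which matches $\hat s_0=c_0$. Only update $0$ reads $x_0$, so $\langle X_t,c_0\rangle=1$ for all $t\ge1$.

We claim that on $\mathcal G$, for $1\le t\le K$, the unique linear minimizer at $x_t$ is the point labelled $(t,\chi_t,Q_t)$. This is a valid label by Lemma 5.

Suppose the claim holds before time $t$. Then the $E$-component of $x_t$ is $X_t/T_t+O(\epsilon)c_0$. The inner product of $\nabla f(x_t)$ with the point labelled $(l,\chi,Q)$ is therefore

$$\frac{\chi\langle a_l,X_t\rangle+b^{-1}\sum_{i\in Q}Y_t(i)}{T_t}+\epsilon\Big[\frac12\Big(\frac1{T_l}-\frac1{T_t}\Big)^2+\eta(1-\chi+|Q|)\Big]-\frac{\epsilon}{2T_t^2}+O(\epsilon^2).$$

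Probe $t$, if there is one, has not yet been hit. So $\langle a_t,X_t\rangle=0$ exactly when $\chi_t=1$. By Lemma 6, the label $(t,\chi_t,Q_t)$ minimizes the first term, and the minimum is nonpositive. Every minimizer of that term has $Q\supseteq Q_t$ and $\chi\langle a_l,X_t\rangle=0$.

For small $\eta$, minimizing the bracket among these labels forces $l=t$, and then $Q=Q_t$ and $\chi=\chi_t$. The two unlabelled points have inner products at least $1/T_t-O(\epsilon)$. There are finitely many labels and delay sequences up to time $K$, so a single small $\epsilon$ makes the minimizer unique in every case. This proves the claim.

Since $\zeta\ge0$ on $\mathcal M$, and $h\ge0$ outside $\mathcal G$ as well, Lemma 7 gives

$$h_k\ge\frac{\mathbb E\big[\mathbf 1_{\mathcal G}\sum_iY_k(i)^2\big]}{2T_k^2}-O(\epsilon)\gtrsim\frac{\kappa^{2/3}C_f}{k}$$

for $40\kappa\le k\le K$, after decreasing $\epsilon$ if necessary. ∎

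## Appendix C. Proofs of other technical results

**Proof of Proposition 1.** The geometric law with mean $\mu$ has $q_j=\mu p_j$. With $a=1-\cos\omega$, its cosine transform is

$$\varphi(\mu)=\operatorname{Re}\frac1{1+\mu(1-e^{\mathrm i\omega})}=\Big(1+(1+2\mu)\frac{\mu a}{1+\mu a}\Big)^{-1},$$

which is nonincreasing in $\mu$. For a mixture, $\mu$ is random with mean $\kappa$. Chebyshev's association inequality gives $\mathbb E[\mu\varphi(\mu)]\le\kappa\,\mathbb E\varphi(\mu)$, which is (2) with $\rho=\kappa$. The sequence $p_j$ decreases to zero, so $\sigma=2p_0$. ∎

**Proof of Proposition 2.** We use the sparsity example of [3]. Let $f(x)=\frac12\|x\|^2+\epsilon\sum_ii\,x(i)$ on the simplex in $\mathbb R^N$, with $N>K$, and start at the last vertex. Then $C_f=2$. For small $\epsilon$ we have $h_0\le C_f$, and up to time $K$ the oracle returns the first vertex outside the support of the iterate. Thus for $k\ge1$ the support of $x_k$ is $\{1,\dots,m_k\}$, with $m_k$ nondecreasing.

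An update enlarges the support only if no enlargement has occurred since the iterate it read. So an enlarging update either has delay below $\kappa/3$, or comes at least $\kappa/3$ iterations after the previous one. After iteration $4\kappa$, the first alternative has probability at most $2/\kappa$. Hence, for $k\ge\kappa^2$,

$$\mathbb E\,m_k\le4\kappa+2+\frac{5k}\kappa\le\frac{11k}\kappa .$$

Since $\|x_k\|^2\ge1/m_k$, Jensen's inequality gives $\mathbb Ef(x_k)\ge\kappa/(22k)$. Finally, $\min f\le1/(2N)+\epsilon N$, which is at most half of this for large $N$ and small $\epsilon$. ∎

**Proof of Corollary 1.** The lower bounds are Theorem 2 and Proposition 2. The upper bound in part 3 follows from (10) and (13), neither of which uses (2).

For parts 1 and 2, apply Theorem 1 and Proposition 1. It remains to check that $R_K\lesssim\kappa^{2/3}KC_f$.

For geometric delays, $M_k\lesssim\kappa^2$, so $R_K\lesssim\kappa^2C_f\log(K+1)$. This suffices when $K\ge\kappa^{4/3}\log\kappa$.

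For shifted Pareto delays, fix $0<\beta<\min(1,\alpha-1)$. With constants depending on $\alpha$ and $\beta$,

$$M_k\le k^{1-\beta}\,\mathbb E\varkappa^{1+\beta}\lesssim\kappa^{1+\beta}k^{1-\beta}.$$

Hence $R_K/(KC_f)\lesssim\kappa^2\log(K+1)/K+\kappa(\kappa/K)^\beta$. This is $O(\kappa^{2/3})$ once $K\ge\kappa^{1+1/(3\beta)}$. ∎
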